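# One Valid Proxy or a Majority: Proximal Causal Inference with Nonparametric Treatment and Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference (PCI) adjusts for a hidden confounder by means of proxies that obey exclusion restrictions. When proxies of both types may be invalid, existing methods rely on a majority or plurality vote, or on parametric treatment and outcome models. This paper studies an unlabeled pool of proxies that measure the confounder with additive error, with nonparametric treatment and outcome mechanisms.

For a scalar confounder and Gaussian errors, the number of fully valid proxies needed to guarantee identification is either one or a strict majority, and never anything in between. It is one exactly when the absolutely continuous part of the confounder's law has a density $f$ with $\int e^{-c|u|}\log f(u)\,du=-\infty$ for all $c>0$. Every bounded or discrete confounder meets this condition. The positive result extends to confounders of unknown dimension $r$ and to unknown non-Gaussian errors. It then requires only $r$ valid proxies of each type, however many are invalid, provided the valid outcome proxies do not modify the treatment effect. In a semiparametric submodel, an estimator that selects no proxies is $\sqrt n$-consistent and has uniformly valid confidence intervals.

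## 1 Introduction

Measured covariates in an observational study are often noisy indicators of the true confounder. PCI (Miao, Geng and Tchetgen Tchetgen, 2018) recovers causal effects from two kinds of such indicators. A *treatment-inducing confounding proxy* (TCP) has no direct effect on the outcome. An *outcome-inducing confounding proxy* (OCP) has no direct link to the treatment. Analysts seldom know which of their candidates meet these requirements.

Rakshit, Shi and Tchetgen Tchetgen (2025) study this problem in the model

$$
\mathbb E(Y\mid D,Z,U)=\beta D+\alpha^\top Z+\beta_uU,\qquad \mathbb E(W\mid D,Z,U)=\eta_uU, \tag{1}
$$

with treatment $D$, outcome $Y$, hidden confounder $U$, candidate TCPs $Z$ and an OCP $W$. They identify $\beta$ when more than half of the candidates of each type are valid. Their application has a single pool of ten physiological markers, so they must assume that most markers are *disconnected*, that is, valid in both roles. They leave the nonlinear and nonparametric problem open.

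The majority rule comes from the instrumental variable literature (Kang et al., 2016). Proxies have a property that this rule does not use: an invalid proxy still measures the confounder. The present paper determines when this property makes the majority rule unnecessary.

## 2 Main Contributions and Related Works

Yu, Shi and Tchetgen Tchetgen (2025) dispense with a majority of valid TCPs. They need a known valid OCP, a bridge function in which invalid proxies do not interact with the treatment or the OCP, and a strengthened completeness assumption. Their idea of working with the sum of the candidate function spaces is used below. Jung (2026) treats unlabeled proxies nonparametrically under a plurality rule. Kummerfeld, Lim and Shi (2024) and Xie et al. (2024) search for valid proxies in linear models. Saha, Bates and Shah (2026) need no labels, but use a categorical confounder with parametric treatment and outcome models. Vollmer, Pfister and Weichwald (2026) use a proxy known to be valid, with a known error law.

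The closest identification argument is the null treatments theorem of Miao, Hu, Ogburn and Zhou (2023). It also recovers a factor model first and then solves for a nonparametric regression, but it requires $(p+r)/2$ of the $p$ measurements to be excluded from that regression. That Gaussian latent variables can be an exceptional case is known from Reiersøl (1950) and Schennach and Hu (2013).

The contributions are as follows.

1. **Identification without a majority.** For a class of confounders that includes all bounded ones, $r$ valid proxies of each type identify the effect (Theorem 2). This is the number that proximal two-stage least squares needs when the valid proxies are known. Invalid proxies may interact arbitrarily with the confounder, the treatment and each other. The required completeness property is proved (Theorem 1).

2. **An exact criterion for the majority rule.** For a scalar confounder with Gaussian errors, a logarithmic integral decides whether one disconnected proxy suffices or a majority is necessary (Theorem 3).

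3. **Inference without selection.** In a semiparametric submodel, Wald intervals remain valid when violations of the exclusion restrictions are arbitrarily small (Theorem 4).

The price is an additive measurement model for all the proxies. Rakshit et al., Yu et al. and Jung do not assume one, so their assumptions and those made here are not nested.

## 3 Notation

The data are $n$ i.i.d. copies of $(Y,D,X)$. The vector $X\in\mathbb R^p$ collects all candidate proxies, measured before treatment. Potential outcomes are written $Y^{(d)}$. Measured covariates are suppressed; the identification results hold conditionally on them.

For $S\subseteq\{1,\dots,p\}$, write $x_S$ and $x_{-S}$ for the coordinates inside and outside $S$. A function $g(u,x)$ *omits* $S$ if it does not depend on $x_S$. The sample mean is $\mathbb P_n$, and $i$ is the imaginary unit.

## 4 Invalid TCPs and OCPs

### 4.1 The Model

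**Assumption 1 (measurement).** $X=\nu+\Lambda U+\epsilon$, where $U\in\mathbb R^r$ and $\epsilon$ are independent and centered, with moment generating functions that are finite everywhere. Also $\operatorname{Var}(U)=I_r$, $\Lambda$ has rank $r$, and $\Sigma=\operatorname{Var}(\epsilon)$ is nonsingular. The analyst adopts one of two error models:

- (a) $\epsilon$ is Gaussian, with arbitrary correlations;
- (b) the coordinates of $\epsilon$ are independent, and deleting any row of $\Lambda$ leaves two disjoint sets of rows of rank $r$.

The dimension $r$, the loadings and both laws are unknown. For $r=1$, the rank condition in (b) asks for three nonzero loadings.

**Definition 1.** Let $f$ be the density of the absolutely continuous part of a law on $\mathbb R$. The law is *thin* if

$$
\int_{\mathbb R}e^{-c|u|}\log f(u)\,du=-\infty\quad\text{for every }c>0. \tag{2}
$$

A random vector $U$ is thin if $\omega^\top U$ is thin for a dense set of $\omega\in\mathbb R^r$.

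**Assumption 2.** $U$ is thin.

Condition (2) holds whenever $f$ vanishes on a set of positive Lebesgue measure. Hence bounded vectors, discrete vectors and scalars bounded on one side are thin. Gaussian laws are not. Singular laws are allowed, so $U$ may consist of $r$ bounded nonlinear features of an underlying confounder.

**Assumption 3 (causal model).** $D$ is bounded, $\mathbb E|Y|<\infty$, $\operatorname{Var}(D\mid U,X)>0$ almost surely, and

$$
\mathbb E(Y^{(d)}\mid U,X)=\mathbb E(Y\mid D=d,U,X)=\alpha^\top X+m(U,X)+d\,\beta(U,X) \tag{3}
$$

for bounded measurable functions $m$ and $\beta$.

The first equality expresses consistency and exchangeability given $(U,X)$. The second is no restriction when $D$ is binary and $Y$ is bounded. For bounded $U$ it contains the outcome equation in (1). The target is the average effect $\tau=\mathbb E\,\beta(U,X)$.

**Definition 2.** A set $S$ of proxies is

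- a *valid TCP set* if $\alpha_S=0$ and $m,\beta$ omit $S$;
- a *valid OCP set* if $D\perp X_S\mid(U,X_{-S})$;
- *disconnected* if it is both;
- *relevant* if the rows of $\Sigma^{-1}\Lambda$ indexed by $S$ have rank $r$.

With $r=1$ and independent errors, any one proxy with a nonzero loading is relevant.

**Assumption 4.** There exist a relevant valid TCP set $V$ and a relevant valid OCP set $B$ such that $\beta$ omits $B$. Neither set is known.

The valid OCPs may affect the outcome, but may not modify the treatment effect. This is automatic if the effect is constant, as in (1), or depends only on $U$. It is also automatic if $V=B$.

### 4.2 Identifiability with Some Invalid Proxies

The first step is to identify the measurement model. Case (b) of the following lemma is standard (Anderson and Rubin, 1956; Miao et al., 2023). Case (a) adapts an idea of Schwarz and Van Bellegem (2010).

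**Lemma 1.** *Under Assumptions 1(a) and 2, or under Assumption 1(b), the law of $X$ determines $r$ and the law of $(U,X)$, up to an orthogonal transformation of $U$.*

This does not identify causal effects, because $\mathbb E\{g(U,X)\mid X\}$ does not determine a general function $g$. Let $\mathcal H$ be the linear space of finite sums

$$
g(u,x)=\xi^\top x+\sum_j g_j(u,x),
$$

where $\xi\in\mathbb R^p$ and each $g_j$ is bounded, measurable and omits some relevant set. Different terms may omit different sets.

**Theorem 1.** *Under Assumptions 1 and 2, if $g\in\mathcal H$ and $\mathbb E\{g(U,X)\mid X\}=0$ almost surely, then $g(U,X)=0$ almost surely.*

Thus two bounded latent regressions that fit the data must coincide if each omits a relevant set, even when the two sets are disjoint.

Write $\pi=\mathbb E(D\mid U,X)$, $v=\operatorname{Var}(D\mid U,X)$ and $\mu=\mathbb E(Y\mid U,X)$.

**Theorem 2.** *Under Assumptions 1–4, the functions $\pi$, $v$, $\mu$ and $v\beta$ are, in turn, the almost surely unique solutions in $\mathcal H$ of*

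$$
\begin{aligned}
\mathbb E(D\mid X)&=\mathbb E(\pi\mid X), & \mathbb E(D^2\mid X)&=\mathbb E(\pi^2+v\mid X),\\
\mathbb E(Y\mid X)&=\mathbb E(\mu\mid X), & \mathbb E(DY\mid X)&=\mathbb E(\pi\mu+v\beta\mid X).
\end{aligned} \tag{4}
$$

*Consequently the law of $(Y,D,X)$ identifies $\tau$ and $\mathbb E(Y^{(d)}\mid X)$.*

The theorem holds for every mechanism in the model, with no genericity or faithfulness condition.

**Example 1.** Ten markers measure a bounded scalar severity, with nonzero loadings and independent errors as in Assumption 1(b). Treatment and outcome are binary. One unknown marker is disconnected, and the other nine affect treatment and outcome in any way that preserves positivity. Then $\tau$ is identified.

**Example 2.** The requirement that $\beta$ omit $B$ cannot simply be deleted, even if $V$ and $B$ are known. Let $X_j=U+\epsilon_j$ for $j=1,2$, with independent standard normal errors and $U$ uniform on $[-\sqrt3,\sqrt3]$. Take binary $D$ and $Y$ with $\alpha=0$, $m=1/2$ and

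$$
\pi=\tfrac12e^{-ux_1-2|x_1|},\qquad \beta=\Delta(u)e^{-ux_2}\mathbf 1\{|x_2|\le1\}.
$$

Choose a small bounded $\Delta$ with $\mathbb E\{\Delta(U)e^{-U^2}\}=0\ne\mathbb E\{\Delta(U)e^{-U^2/2}\}$. Then $X_1$ is a valid TCP, $X_2$ is a valid OCP, and $\tau\neq0$. Yet $\mathbb E(\pi\beta\mid X)=0$, so the observed law is the same as under $\beta=0$.

**Remark.** A candidate shifted by treatment, $W=\nu_w+\lambda_w^\top U+\xi_wD+\epsilon_w$ with independent centered error, can often be repaired. By Lemma 1, regressing $W$ on $1$, $\mathbb E(U\mid X)$ and $\mathbb E(D\mid X)$ identifies $\xi_w$ when these regressors are linearly independent. One may then add $W-\xi_wD$ to the pool and impose the assumptions on the enlarged pool.

### 4.3 When the Majority Rule Is Necessary

Thinness is exactly the condition under which a majority can be avoided.

**Theorem 3.** *Fix a law of $(U,X)$ satisfying Assumption 1(a), with $r=1$ and every proxy relevant. Let $1\le k\le p$. Consider all mechanisms for binary $D$ and $Y$ that satisfy Assumption 3 and have a disconnected set of at least $k$ proxies. The observed law determines $\tau$ throughout this class if and only if*

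$$
k>p/2\quad\text{or}\quad U\text{ is thin}.
$$

Fixing the law of $(U,X)$ strengthens the negative half of the theorem. By Lemma 1, it costs nothing in the positive half if $U$ is thin, or if the errors are independent and $p\ge3$.

The simulations of Rakshit et al. use a Gaussian confounder. For that design, Theorem 3 shows that the majority rule remains sufficient with nonparametric mechanisms and cannot be weakened. For any bounded confounder, one disconnected proxy gives the same guarantee.

## 5 Estimation of the Causal Effect

### 5.1 The Estimator

Theorem 1 places all the candidate models in one identified linear space, so an estimator need not choose among them.

In this section $D$ is binary, and $U$ is scalar and bounded with infinite support. Its law is otherwise unrestricted. The errors are independent $N(0,\sigma_j^2)$, all loadings $\lambda_j$ are nonzero, $\lambda_1>0$ and $p\geq3$.

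For each $j$, fix a finite-dimensional space $\mathcal F_j$ that contains the constants and is spanned by functions $u^lb(x)$. Here $l\geq0$ is an integer, and $b$ omits $\{j\}$ and is smooth and bounded with bounded derivatives of every order. Assume that

$$
m\in\mathcal F_j\quad\text{and}\quad\pi,\beta\in\mathcal F_k\quad\text{for some unknown }j,k. \tag{5}
$$

Let $\mathcal F=\sum_j\mathcal F_j$. Let $\mathcal G\subset\mathcal H$ be spanned by $x_1,\dots,x_p$ and all products of three elements from a common $\mathcal F_j$.

Latent moments are estimated by the Gaussian correction of Stefanski (1989). Define the linear operators

$$
\mathcal Db=\lambda_1^{-1}\{(x_1-\nu_1)b-\sigma_1^2\,\partial b/\partial x_1\},\qquad \mathcal S\{u^lb(x)\}=\mathcal D^lb .
$$

Put $e_\omega(x)=e^{i\omega^\top x}$. The norms in Table 1 are $L^2$ norms under a standard normal law, on $\omega$ in Steps 2–3 and on $(u,x)$ in Step 4.

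| Step | Computation |
|---|---|
| 1 | From the sample covariance $C$ of $X$, set $\hat\lambda_1=(C_{12}C_{13}/C_{23})^{1/2}$, $\hat\sigma_1^2=C_{11}-\hat\lambda_1^2$ and $\hat\nu_1=\mathbb P_nX_1$. These define $\hat{\mathcal S}$ and $\hat Ag(\omega)=\mathbb P_n\hat{\mathcal S}(ge_\omega)$. |
| 2 | Let $\hat\pi$ minimize $\Vert\mathbb P_n(De_\omega)-\hat Ag\Vert$ and $\hat\mu$ minimize $\Vert\mathbb P_n(Ye_\omega)-\hat Ag\Vert$ over $g\in\mathcal G$. |
| 3 | Let $\hat c$ minimize $\Vert\mathbb P_n(DYe_\omega)-\hat A(\hat\pi\hat\mu)-\hat Ag\Vert$ over $g\in\mathcal G$. |
| 4 | Let $\hat\beta$ minimize $\Vert\hat c-\hat\pi(1-\hat\pi)g\Vert$ over $g\in\mathcal F$. Report $\hat\tau=\mathbb P_n\hat{\mathcal S}\hat\beta$. |

*Table 1. Estimation without proxy selection. Each minimization is a linear least squares problem.*

### 5.2 Theoretical Guarantee

The estimator has the form $\Psi(\mathbb P_nR)$, for a vector $R$ of features described in Appendix B.5. Let $\sigma^2$ be the variance of $\Psi'(\mathbb ER)R$, and let $\hat\sigma^2$ be the sample variance of $\Psi'(\mathbb P_nR)R$.

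**Theorem 4.** *Suppose Assumptions 1 and 3 and the conditions of Section 5.1 hold, and $\mathbb EY^4<\infty$. Then $\sqrt n(\hat\tau-\tau)\to_dN(0,\sigma^2)$.*

*Let the finite-dimensional parameters and the law of $U$ range over a compact set of values satisfying these conditions. Here the laws of $U$ are supported in a fixed bounded interval and carry the weak topology. If $\mathbb EY^4$ is bounded and $\sigma$ is bounded away from zero, then the coverage of $\hat\tau\pm z_{a/2}\hat\sigma/\sqrt n$ converges to $1-a$ uniformly.*

No lower bound is placed on the direct effects of the invalid proxies. Violations of order $n^{-1/2}$, which consistent selection cannot detect, are therefore covered.

## 6 Conclusion

For proxies with additive measurement error, the need for a valid majority depends on the law of the confounder. When that law is thin, arbitrarily many invalid proxies can be tolerated without parametric treatment or outcome models.

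Three limitations remain. The measurement model is additive, so fully nonparametric measurement is not covered. The converse in Theorem 3 is proved for a scalar confounder with Gaussian errors. Finally, $\sqrt n$ inference is proved only under (5), and finite-sample performance has not been studied. Very slow rates should be expected in the unrestricted model, since thin laws approximate laws that are not thin.

## Appendix A: Two Analytic Lemmas

The first lemma is a variant of the classical uniqueness theorems based on the logarithmic integral (Koosis, 1988).

**Lemma 2.** *Let $P$ be a thin law on $\mathbb R$, and let $\zeta$ be a complex measure with $|\zeta|\le CP$. If $\hat\zeta(y)=\int e^{iyu}\zeta(du)$ is $O(e^{-cy})$ as $y\to+\infty$ for some $c>0$, then $\zeta=0$.*

*Proof.* Suppose $\zeta\ne0$. Put $h=c/2$ and

$$
G_\delta(z)=\frac1{2\pi}\int\hat\zeta(y)e^{-iyz-\delta y^2/2}\,dy .
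$$

For $\delta>0$ this function is entire and bounded on the strip $0\le\operatorname{Im}z\le h$. On the upper edge it is bounded by a constant $M\geq1$ that does not depend on $\delta$. On the real line, $|G_\delta|\le Cf_\delta$, where $f_\delta$ is the density of $P*N(0,\delta)$.

Inside the strip, $G_\delta\to G_0$ as $\delta\to0$. By Fourier uniqueness, $G_0(z_0)\neq0$ at some interior point $z_0$. Let $k(u)\asymp e^{-\pi|u|/h}$ be the Poisson kernel of the lower edge at $z_0$. Subharmonicity gives

$$
\log|G_\delta(z_0)|\le\int k(u)\log\{Cf_\delta(u)\}\,du+\log M .
$$

Hence $\int k\log f_\delta$ stays bounded below as $\delta\to0$.

Now $f_\delta\to f$ almost everywhere. Since $(\log^+f_\delta)^2\le f_\delta$, the integrals $\int k\log^+f_\delta$ are bounded, and therefore so are the integrals $\int k\log^-f_\delta$. Fatou's lemma gives $\int k\log^-f<\infty$, which contradicts (2). ∎

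For the second lemma, let $P$ be a law on $\mathbb R^r$ with an everywhere finite moment generating function. Let $L_1,\dots,L_M$ be $p\times r$ matrices with $\Lambda^\top L_j=I_r$. Say that $a(u,t)$ is *of type $j$* if it is bounded, measurable, continuous in $t\in\mathbb R^p$, and satisfies

$$
a(u,t+L_jw)=a(u,t)\quad\text{for all }w\in\mathbb R^r .
$$

Say that $a$ is *null* if $a(u,\cdot)\equiv0$ for $P$-almost every $u$. Define

$$
F_a(t)=\int e^{t^\top\Lambda u}a(u,t)\,P(du).
$$

**Lemma 3.** *Let $a=\sum_{j=1}^Ma_j$, with $a_j$ of type $j$, and suppose $F_a\equiv0$. If $M=1$, or if $P$ is thin, then $a$ is null.*

*Proof.* Let $N=\ker\Lambda^\top$. For each $j$, every $t$ can be written $s+L_jw$ with $s\in N$.

If $M=1$, then $F_a(s+L_1w)=\int e^{w^\top u}a(u,s)P(du)$. Uniqueness of Laplace transforms gives $a(\cdot,s)=0$ almost everywhere for each $s$. Taking a countable dense set of $s$ and using continuity shows that $a$ is null. This also covers the case $N=\{0\}$, in which all the $L_j$ coincide. Assume from now on that $N\ne\{0\}$ and $P$ is thin.

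**Step 1: band-limited functions.** The *spectrum* of a bounded function on $N$ is the support of its Fourier transform, normalized so that $e^{i\eta^\top s}$ has spectrum $\{\eta\}$. The following standard consequence of the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems is used (Hörmander, 1983, Theorem 7.3.1; Boas, 1954, Chapter 6). A bounded continuous $\phi$ with spectrum in a compact set $Q\subset N$ has an entire extension, and

$$
|\phi(s+is')|\le\|\phi\|_\infty\exp\Big(-\min_{\eta\in Q}\eta^\top s'\Big),\qquad s,s'\in N. \tag{6}
$$

The extension is the convolution of $\phi$ with a complex translate of a fixed band-limited Schwartz function. It therefore commutes with integration over parameters, and $\phi(\cdot+is')$ again has spectrum in $Q$.

Say that a function $b$ of type $j$ has spectrum in $Q$ if $s\mapsto b(u,s)$ does for every $u$. The identity $b(u,t)=b(u,t-L_j\Lambda^\top t)$ then extends $b$, and hence $F_b$, to entire functions of $t$. Put

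$$
L=L_1,\qquad\theta_j(\eta,\omega)=\eta^\top(L-L_j)\omega .
$$

For $s\in N$, $\omega\in\mathbb R^r$ and $y\ge0$,

$$
F_b(s+iyL\omega)=\int e^{iy\omega^\top u}\,b\{u,s+iy(L-L_j)\omega\}\,P(du).
$$

Since $(L-L_j)\omega\in N$, inequality (6) gives

$$
|F_b(s+iyL\omega)|\le\|b\|_\infty\exp\Big\{-y\min_{\eta\in Q}\theta_j(\eta,\omega)\Big\}. \tag{7}
$$

For a Schwartz function $\psi$ on $N$, let $\psi*b$ denote convolution in $t$ along $N$. This operation preserves types, restricts the spectrum to that of $\psi$, and satisfies $F_{\psi*b}=\psi*F_b$. After convolving $a$ with a band-limited approximate identity, it suffices to prove the following claim.

> **Claim.** Let $b=\sum_{j\in J}b_j$, where $b_j$ is of type $j$ with spectrum in a nonempty compact set $Q$. Let $\Omega\subset\mathbb R^r$ be open and nonempty. Suppose that for each $\omega\in\Omega$ there are real constants $C,\kappa$ such that
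> $$
> \kappa>\max_{j\in J,\ \eta\in Q}\theta_j(\eta,\omega),\qquad\sup_{s\in N}|F_b(s+iyL\omega)|\le Ce^{-\kappa y}\quad(y\ge0). \tag{8}
> $$
> Then $b$ is null.

The proof is by induction on $|J|$.

**Step 2: one term.** Let $J=\{j\}$. For fixed $y$, the function $s\mapsto F_b(s+iyL\omega)$ has spectrum in $Q$. Apply (6) to it with $s'=y(L_j-L)\omega$. Together with (8), this gives

$$
\Big|\int e^{iy\omega^\top u}b(u,s)P(du)\Big|=|F_b(s+iyL_j\omega)|\le C\exp\Big[-y\Big\{\kappa-\max_{\eta\in Q}\theta_j(\eta,\omega)\Big\}\Big].
$$

If $\omega^\top U$ is thin, Lemma 2 applies to the image of $b(u,s)P(du)$ under $u\mapsto\omega^\top u$. So $\int e^{i\omega^\top u}b(u,s)P(du)=0$ for a dense set of $\omega\in\Omega$. This integral is analytic in $\omega$, so it vanishes identically. As in the case $M=1$, $b$ is null.

**Step 3: separation of frequencies.** Let $|J|\geq2$. Let $K\subset N$ be spanned by the ranges of $L_j-L_{j'}$ for $j,j'\in J$. Fix $\eta_0\in Q\setminus K^\perp$, if there is such a point.

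The vectors $(L-L_j)^\top\eta_0$ are not all equal. Partition $J$ into classes $J_1,\dots,J_q$ according to their values, so that $q\ge2$. Since $\Omega$ is open, some $\omega_0\in\Omega$ makes $\theta_j(\eta_0,\omega_0)$ take different values on different classes. Order the classes so that these values are $c_1<\dots<c_q$, and let $3\gamma$ be the smallest gap.

Choose a closed ball $Q_0$ about $\eta_0$ and an open neighborhood $\Omega'\subset\Omega$ of $\omega_0$ such that

$$
|\theta_j(\eta,\omega)-c_l|<\gamma\qquad(j\in J_l,\ \eta\in Q_0,\ \omega\in\Omega').
$$

Take $\psi$ with spectrum in $Q_0$ and Fourier transform equal to one near $\eta_0$. Set $b^{(l)}=\sum_{j\in J_l}\psi*b_j$. Its terms have spectrum in $Q'=Q\cap Q_0$.

Suppose $b^{(1)},\dots,b^{(l-1)}$ are null, which is vacuous for $l=1$. Then

$$
F_{b^{(l)}}=\psi*F_b-\sum_{l'>l}F_{b^{(l')}} .
$$

For $\omega\in\Omega'$, (7) and (8) bound the right side at $s+iyL\omega$ by $C'e^{-\kappa'y}$, where $\kappa'=\min(\kappa,c_{l+1}-\gamma)$ and $c_{q+1}=\infty$. Both $\kappa$ and $c_{l+1}-\gamma$ exceed $\max_{j\in J_l,\,\eta\in Q'}\theta_j(\eta,\omega)$. Since $|J_l|<|J|$, the induction hypothesis shows that $b^{(l)}$ is null.

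Running through $l=1,\dots,q$ shows that $\psi*b$ is null. Countably many of the neighborhoods on which these functions $\psi$ have Fourier transform one cover $Q\setminus K^\perp$. Hence, for almost every $u$ and every $t$, the function $s\mapsto b(u,t+s)$ has spectrum in $Q\cap K^\perp$.

**Step 4: reduction to one term.** Fix such a $u$, and let $s\in K$. By (6), the entire function $z\mapsto b(u,t+zs)$ is bounded, so it is constant. Thus $b(u,\cdot)$ is invariant under translations in $K$.

Let $A_\rho$ average over translations in the ball of radius $\rho$ in $K$, so that $b=\sum_{j'}A_\rho b_{j'}$. Fix $j\in J$ and $w\in\mathbb R^r$. Translating $b_{j'}$ by $L_jw$ is the same as translating it by $(L_j-L_{j'})w\in K$. Since $b_{j'}$ is bounded, this changes $A_\rho b_{j'}$ by $O(1/\rho)$. Letting $\rho\to\infty$ gives $b(u,t+L_jw)=b(u,t)$.

After it is set to zero on a null set of $u$, the whole sum $b$ is therefore of type $j$. It has spectrum in $Q$ and satisfies (8). By Step 2, it is null. ∎

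## Appendix B: Proofs

### B.1 Proof of Lemma 1

In both cases $\nu=\mathbb EX$.

*Case (a).* Take two representations of the law of $X$, and suppose $t^\top\Sigma t<t^\top\Sigma't$ for some $t$. The inequality then holds on an open set of $t$. For these $t$, dividing moment generating functions shows that the law of $t^\top\Lambda U$ is a convolution with a nondegenerate Gaussian. Its density is at least $C^{-1}e^{-Cu^2}$ for some $C$, so it is not thin. The surjection $\Lambda^\top$ maps open sets to open sets, and this contradicts Assumption 2.

By symmetry, $\Sigma=\Sigma'$. Hence $\Lambda U$ and $\Lambda'U'$ have the same law. It follows that $r=r'$, that $\Lambda'=\Lambda O$ for an orthogonal $O$, and that $OU'$ has the law of $U$.

*Case (b).* Let $C=\operatorname{Var}(X)$. For disjoint $I$ and $J$ we have $C_{IJ}=\Lambda_I\Lambda_J^\top$, so $r$ is the largest rank of such a block. For each $j$, choose disjoint $I,J$ of size $r$ that exclude $j$ and have $C_{IJ}$ invertible. Then $(\Lambda\Lambda^\top)_{jj}=C_{jJ}C_{IJ}^{-1}C_{Ij}$. This identifies $\Lambda\Lambda^\top$, and so $\Lambda$ up to an orthogonal transformation.

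The cumulant generating functions satisfy

$$
\frac{\partial^2K_X(t)}{\partial t_I\,\partial t_J^\top}=\Lambda_I\,\nabla^2K_U(\Lambda^\top t)\,\Lambda_J^\top .
$$

Since $K_U(0)=0$ and $\nabla K_U(0)=0$, this determines $K_U$, and then $K_\epsilon$. ∎

### B.2 Proof of Theorem 1

First remove the linear term. The hypothesis implies that $\xi^\top X$ is almost surely bounded. In case (a) this forces $\xi=0$. In case (b), each of the independent summands $\xi^\top(\nu+\Lambda U)$ and $\xi_j\epsilon_j$ is bounded. Each is a function of $U$ and at most one proxy, and the remaining proxies form a relevant set. We may therefore assume that $g=\sum_jg_j$, with $g_j$ bounded and omitting a relevant set $S_j$.

Define

$$
a_j(u,t)=\frac{\mathbb E\{g_j(u,\nu+\Lambda u+\epsilon)\,e^{t^\top\epsilon}\}}{\mathbb E\,e^{t^\top\epsilon}} .
$$

This function is bounded and continuous in $t$. It depends on $t$ only through the law of $\epsilon_{-S_j}$ under exponential tilting by $t$.

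That law is unchanged when $t$ is shifted within the subspace $E_j=\{\Sigma^{-1}x:x_{-S_j}=0\}$. In case (a), this is because the tilted law of $\epsilon$ is $N(\Sigma t,\Sigma)$. In case (b), $\Sigma$ is diagonal and tilting acts on each coordinate separately.

Relevance says that $\Lambda^\top E_j=\mathbb R^r$. So $\Lambda^\top$ has a right inverse $L_j$ with range in $E_j$, and $a_j$ is of type $j$. Let $a=\sum_ja_j$, and let $P$ be the law of $U$. Then

$$
0=\mathbb E\{g(U,X)e^{t^\top X}\}=e^{t^\top\nu}\,\mathbb E(e^{t^\top\epsilon})\,F_a(t)\quad\text{for all }t.
$$

By Lemma 3, $a$ is null. Uniqueness of Laplace transforms now gives $g(u,\nu+\Lambda u+\epsilon)=0$ almost surely, for almost every $u$. ∎

If $g$ is a single bounded term, this proof uses only the case $M=1$ of Lemma 3, and Assumption 2 is not needed.

### B.3 Proof of Theorem 2

The functions $\pi$, $v$, $\pi\beta$ and $v\beta$ are bounded and omit $B$. The function $m$ is bounded and omits $V$. Since $\mu=\alpha^\top x+m+\pi\beta$, all four of $\pi,v,\mu,v\beta$ lie in $\mathcal H$. By (3),

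$$
\mathbb E(DY\mid U,X)=\pi(\alpha^\top X+m)+(\pi^2+v)\beta=\pi\mu+v\beta,
$$

so (4) holds.

Consider two structures that satisfy the assumptions and have the same observed law, possibly with different valid sets. By Lemma 1, we may take them to share the law of $(U,X)$, and hence the space $\mathcal H$. Apply Theorem 1 to the difference between the two versions of each equation in (4), in order. This gives $\pi=\pi'$, $v=v'$, $\mu=\mu'$ and $v\beta=v'\beta'$.

Since $v>0$, we have $\beta=\beta'$. Finally, $\mathbb E(Y^{(d)}\mid X)=\mathbb E\{\mu+(d-\pi)\beta\mid X\}$. ∎

### B.4 Proof of Theorem 3

*Sufficiency.* If $U$ is thin, apply Theorem 2 with $V=B$. If $k>p/2$, the disconnected sets of any two mechanisms share a proxy $j$. Since $Y$ is binary, the functions $\pi,v,\mu,v\beta$ of both mechanisms are bounded, and they all omit $\{j\}$. The proof of Theorem 2 then needs only the single-term case noted after B.2.

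*Necessity.* Suppose that $k\le p/2$ and that the integral in (2) is finite for some $c>0$. Then $f>0$ almost everywhere. Put $\delta=\Sigma^{-1}\Lambda$, $\rho=\Lambda^\top\delta$ and

$$
T_1=\sum_{j\le k}\delta_j(X_j-\nu_j),\qquad T_2=\sum_{j>k}\delta_j(X_j-\nu_j),\qquad T=T_1+T_2 .
$$

The conditional law of $U$ given $X$ is proportional to $e^{uT-\rho u^2/2}P(du)$.

**Step 1: two regressions with the same conditional mean.** Let $\ell(u)=\min\{1,f(u)e^{-\rho u^2/2}\}$, so that $\int e^{-c|u|}|\log\ell(u)|\,du<\infty$. Let $h=\pi/(2c)$. On each edge of the strip $|\operatorname{Im}z|<h$, harmonic measure is comparable to $e^{-c|u|}du$.

The outer function construction (Garnett, 1981, Chapter II) therefore gives a bounded holomorphic function $G_0$ on the strip whose boundary values have modulus $\ell(u)$ almost everywhere on both edges. For a value $\kappa\in\{0,1\}$ to be chosen, set

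$$
G(z)=e^{-z^2+i\kappa z}G_0(z),\qquad q_\pm(u)=\frac{G(u\pm ih)}{f(u)e^{-\rho u^2/2}} .
$$

Redefine $q_\pm$ as zero on a Lebesgue null set that carries the singular part of $P$ and contains all exceptional points. Both functions are bounded.

By Cauchy's theorem, the integral of $e^{zT}G(z)$ is the same along every horizontal line in the strip. Dominated convergence extends this to the two edges. Hence

$$
e^{ihT}\,\mathbb E\{q_+(U)\mid X\}=e^{-ihT}\,\mathbb E\{q_-(U)\mid X\}.
$$

Multiplying by $e^{ih(T_2-T_1)}$ shows that the bounded functions

$$
g_1=e^{2ihT_2}q_+(U),\qquad g_2=e^{-2ihT_1}q_-(U)
$$

have the same conditional mean given $X$. The first omits the first $k$ proxies. The second omits the last $p-k\geq k$.

**Step 2: the regressions differ given $U$.** Wherever $q_\pm(U)\ne0$, which has positive probability,

$$
\frac{|\mathbb E(g_1\mid U)|}{|\mathbb E(g_2\mid U)|}=\exp\big[-2\kappa h-2h^2\{\operatorname{Var}(T_2\mid U)-\operatorname{Var}(T_1\mid U)\}\big].
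$$

The conditional variances are constants, so we can choose $\kappa$ to make this ratio differ from one. Take either the real parts or the imaginary parts of $g_1,g_2$, and rescale. This gives real functions $b_1,b_2$ with $|b_l|\le1/16$ and $\mathbb E(b_1-b_2\mid X)=0$, such that $\Delta(U)=\mathbb E(b_1-b_2\mid U)$ is not almost surely zero. Note that $\mathbb E\Delta(U)=0$.

**Step 3: two causal mechanisms.** Let $\pi(u)=1/4$ where $\Delta(u)>0$, and $\pi(u)=1/2$ elsewhere. In mechanism $l\in\{1,2\}$, let $D$, $Y^{(0)}$ and $Y^{(1)}$ be independent Bernoulli variables given $(U,X)$, with respective means

$$
\pi(U),\qquad\tfrac12,\qquad\tfrac12+b_l(U,X)/\pi(U).
$$

Each mechanism satisfies Assumption 3 and has a disconnected set of at least $k$ proxies. Given $(U,X)$, the four cells of $(D,Y)$ have probabilities $\pi/2\pm b_l$ and, twice, $(1-\pi)/2$. So the two observed laws coincide. However,

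$$
\tau_1-\tau_2=\mathbb E\{\Delta(U)/\pi(U)\}=2\,\mathbb E\max\{\Delta(U),0\}>0 .\qquad∎
$$

### B.5 Proof of Theorem 4

Stein's identity gives $\mathbb E(\mathcal Db\mid U)=U\,\mathbb E(b\mid U)$ for smooth $b$ whose derivatives grow at most polynomially. Iterating it shows that $\mathbb E\,\mathcal S\beta=\tau$, and that the population version of $\hat A$ is

$$
Ag(\omega)=\mathbb E\{g(U,X)e_\omega(X)\}.
$$

The map $A$ is injective on $\mathcal G$. Indeed, $Ag=0$ implies $\mathbb E(g\mid X)=0$, so $g(U,X)=0$ almost surely by Theorem 1. The function $g$ is continuous, and polynomial in $u$. Since $U$ has infinite support and $X$ has full support given $U$, $g$ vanishes identically. In the same way, multiplication by $\pi(1-\pi)$ is injective on $\mathcal F$.

Thus every least squares problem in Table 1 has a nonsingular population Gram matrix. By (4) and (5), the population solutions are $\pi$, $\mu$, $v\beta$ and $\beta$.

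For fixed $g$, the expressions $\mathcal S(ge_\omega)$ and $\mathcal Sg$ are polynomials in $(\lambda_1^{-1},\nu_1,\sigma_1^2)$. Their coefficients are known functions of $(x,\omega)$ with polynomial growth. Let $R$ list these coefficients as $g$ runs over a basis of $\mathcal G$ and its pairwise products, together with $X$, $XX^\top$, $De_\omega$, $Ye_\omega$ and $DYe_\omega$. Then $R$ takes values in a separable real Hilbert space, and $\mathbb E\|R\|^4<\infty$.

Table 1 defines $\hat\tau=\Psi(\mathbb P_nR)$ through inner products, arithmetic operations, one square root and inversion of the Gram matrices. So $\Psi$ is smooth on an open set containing $\mathbb ER$, and $\Psi(\mathbb ER)=\tau$. Outside this set the estimator may be defined arbitrarily. Since $\mathbb E\|\mathbb P_nR-\mathbb ER\|^2=O(1/n)$,

$$
\hat\tau-\tau=\Psi'(\mathbb ER)(\mathbb P_nR-\mathbb ER)+O_P(1/n). \tag{9}
$$

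This proves asymptotic normality.

The mean $\mathbb ER$ is continuous in the parameters and the law of $U$. Over the stated family it therefore ranges in a compact subset of the open set where $\Psi$ is smooth. The first two derivatives of $\Psi$ are bounded on a uniform neighborhood of that compact set, and $\mathbb E\|R\|^4$ is uniformly bounded.

Hence (9) holds uniformly, and $\hat\sigma^2-\sigma^2\to0$ uniformly in probability. The Berry–Esseen theorem, applied to the linear term of (9), gives uniform coverage. ∎
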